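\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Wi}{\mathcal W}
\newcommand{\row}{\mathrm{row}}

\title{Flipped matrix-sequences in image deblurring:\\ an elementary proof of distribution and clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferrari, Furci and Serra-Capizzano recently described the spectra of flipped blurring matrices with reflective and anti-reflective boundary conditions. In this note we give a short proof of their main theorem, in a corrected form, based on the Schur form, the discrete Fourier transform and textbook matrix inequalities. The reflective matrix is compared directly with a circulant, and first differences reduce the anti-reflective eigenvalue problem to the reflective one. The distribution results hold in every dimension for real point spread functions with a square integrable generating function. The flipped matrices are strongly clustered in dimension one when the generating function is continuous and any cutting of the point spread function converges to it uniformly. Some assertions in the original statement are false. We give counterexamples to them and prove corrected versions.

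\medskip\noindent
\textit{Keywords:} eigenvalue distributions, clustering, flipped Toeplitz matrices, boundary conditions, imaging. \quad 15B05, 65F15, 94A08
\end{abstract}

\section{Introduction}

Reversing the rows of a real Toeplitz matrix makes it symmetric, and Pestana and Wathen \cite{PW} used this fact to solve nonsymmetric Toeplitz systems by MINRES. If $f$ is the generating function, the eigenvalues of the flipped matrices are distributed as $\pm|f|$. This was shown in \cite{FFHMS,MP1} for one level and in \cite{FFS21,MP2} for several levels; see \cite{Betal} for finer information.

The idea was brought to image deblurring in \cite{DFG}. There the more accurate boundary conditions (BCs), reflective \cite{NCT} and anti-reflective \cite{S03}, add a correction $W_n^{BC}$ to the Toeplitz matrix, and flipping no longer gives a symmetric matrix. The main result of Ferrari, Furci and Serra-Capizzano \cite[Theorem~4]{FFS} says that this correction is spectrally negligible. Their proof combines the distribution theorems for Toeplitz and flipped Toeplitz matrices, results on Hankel matrices \cite{FT,ST} (see \cite{GS26} for a recent treatment), approximating classes of sequences, and two perturbation theorems from \cite{GoS}, one of which rests on Mergelyan's theorem.

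We use none of these results. Our proof follows from three observations.
\begin{itemize}
\item A flipped circulant splits into blocks of order at most two, so its spectrum is explicit. We compare the blurring matrix with it directly, and the flipped Toeplitz theorem for $f\in L^2$ is obtained along the way.
\item The Schur vectors of a nearly Hermitian matrix are approximate eigenvectors of the Hermitian matrix. One inequality expressing this gives both distribution and strong clustering.
\item The first differences of an anti-reflected signal form a reflected signal. Hence, up to a sign and a few eigenvalues, the flipped anti-reflective matrix has exactly the spectrum of a flipped reflective one.
\end{itemize}

The theorem of \cite{FFS} cannot be proved exactly as printed, because the following assertions in it are false. Here $d$ is the dimension and PSF stands for point spread function.
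\begin{enumerate}
\item The strong clustering of $W_n^{BC}$ at zero, in Items b) and c), fails for $d\ge2$. We prove the sharp bound instead: the number of outliers is at most of the order of the number of boundary pixels.
\item The bound $O(1)$ on the trace norm of the correction, in Item g), fails even for $d=1$ and $f$ in the Wiener class. So does the bound on its spectral norm, in Item f), for anti-reflective BCs. Both bounds hold for a finitely supported PSF. We prove the spectral conclusions of these two items without them.
\item For anti-reflective BCs, Item b) fails for some continuous $f$ even when $d=1$. We prove it in the Wiener class.
\end{enumerate}
Everything else is proved, and the distribution results are extended from $L^\infty$ to $L^2$. In particular, for $d=1$ and a finitely supported PSF we obtain the whole theorem as printed. A PSF of infinite support must in general be cut to fit the image, and \cite{FFS} does not say how. We allow any cutting that converges in $L^2$, and for the strong clustering any that converges uniformly (in the Wiener norm for the case in point 3).

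Several ingredients are due to others. Comparison with circulants is the method of Tyrtyshnikov \cite{Ty}, splitting into low rank plus small norm is standard in Toeplitz preconditioning \cite{CN}, and the spectrum of a flipped circulant is well known \cite{BM}. The Schur form argument goes back to Kahan \cite{Ka}. Its consequence for distributions is due to Barbarino and Serra-Capizzano \cite{BS}, and its use on a part of the spectrum is close to the work of Hansmann \cite{Ha1,Ha2}. The volume argument in Item b) is that of Carl and Triebel \cite{CT}. The third observation reflects the smoothness property for which anti-reflection was introduced \cite{S03}; we have not seen it applied to the spectrum for a nonsymmetric PSF.

Section~\ref{sec:notation} fixes the notation and proves two spectral tools. Section~\ref{sec:BC} treats the boundary conditions. The main theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:ex} contains the counterexamples, on which the proof does not depend, and Section~\ref{sec:end} lists open problems.

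\section{Notation and preliminaries}\label{sec:notation}

The multi-index $n=(n_1,\dots,n_d)$ runs through a sequence with $\min_r n_r\to\infty$. Pixels are the multi-indices $i$ with $1\le i_r\le n_r$. We put
\[
N=n_1\cdots n_d,\qquad \beta_n=N\sum_{r=1}^d\frac1{n_r}.
\]
Thus $\beta_n=o(N)$, and $\beta_n=1$ if $d=1$. The flip $Y_n=Y_{n_1}\otimes\dots\otimes Y_{n_d}$ reverses the order of the pixels in every direction.

We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. The norm $\|\cdot\|_\row$ is the largest absolute row sum, which is the operator norm for the maximum norm of vectors. Singular values are in decreasing order. We use the following textbook facts \cite{Bh}.
\begin{itemize}
\item[(M1)] $\|AB\|_1\le\|A\|_2\|B\|_2$ and $\|AB\|_2\le\|A\|_2\|B\|$.
\item[(M2)] $\sum_j|\lambda_j(A)|\le\|A\|_1$ and $\sum_j|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|_1$.
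\item[(M3)] If $A-B$ is the sum of a matrix of rank at most $\rho$ and a matrix of spectral norm at most $\delta$, then $\sigma_{j+\rho}(A)\le\sigma_j(B)+\delta$.
\end{itemize}

\subsection{Image/signal reconstruction}

A PSF is a real array $(\hat g_k)_{k\in\mathbb Z^d}$, which we identify with its generating function $g(\theta)=\sum_k\hat g_ke^{\iota\langle k,\theta\rangle}$, $\iota^2=-1$. \emph{All generating functions below belong to $L^2([-\pi,\pi]^d)$ and have real Fourier coefficients.} The measure on $[-\pi,\pi]^d$ is normalized to have mass one, and $\|g\|_\Wi=\sum_k|\hat g_k|$ is the Wiener norm.

A polynomial is a trigonometric polynomial, that is, a finitely supported PSF. It has degree at most $m$ if $|k_r|\le m$ for all $r$ on its support, and degree less than $n$ if $|k_r|<n_r$ for all $r$ on its support. The PSF is symmetric if $g$ is even in each variable separately, and nonsymmetric otherwise.

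A boundary condition is a linear map $E_n$ that extends an image $x\in\mathbb C^N$ to $\mathbb Z^d$. The blurring matrix is defined by $(A_n^{BC}(g)x)_i=\sum_k\hat g_k(E_nx)_{i-k}$. In other words,
\begin{equation}\label{eq:LE}
A_n^{BC}(g)=L_n(g)E_n,\qquad L_n(g)=[\hat g_{i-j}]_{i\text{ pixel},\ j\in\mathbb Z^d}.
\end{equation}
Parseval's identity gives the first two of the relations
\begin{equation}\label{eq:L}
\|L_n(g)\|_2=\sqrt N\,\|g\|_{L^2},\qquad \|L_n(g)\|\le\|g\|_{L^\infty},\qquad \|L_n(g)\|_\row=\|g\|_\Wi,
\end{equation}
and the third is immediate.

\subsection{Structures and spectral tools}

\begin{Definition}
Let $B_n$ have size $N$. We write $\{B_n\}\sim_\lambda\psi_{|f|}$ and $\{B_n\}\sim_\sigma|f|$, respectively, if for every $F\in C_c(\mathbb C)$
\[
\frac1N\sum_jF(\lambda_j(B_n))\to\int\frac{F(|f|)+F(-|f|)}2,\qquad
\frac1N\sum_jF(\sigma_j(B_n))\to\int F(|f|).
\]
The range of $\psi_{|f|}$ is the union of the ranges of $|f|$ and $-|f|$. A closed set is a strong (weak) cluster for the eigenvalues if, for each $\epsilon>0$, the number of eigenvalues at distance at least $\epsilon$ from it is $O(1)$ (respectively $o(N)$). The same terms are used for singular values.
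\end{Definition}

By uniform approximation and scaling, it suffices to test the limits on compactly supported $1$-Lipschitz functions $F$.

For a polynomial $p$, let $C_n(p)$ be the circulant $(C_n(p)x)_i=\sum_k\hat p_kx_{(i-k)\bmod n}$.

\begin{Lemma}\label{lem:circ}
The matrix $Y_nC_n(p)$ is real symmetric. Its singular values lie in the range of $|p|$ and its eigenvalues in the range of $\psi_{|p|}$. Moreover $\{Y_nC_n(p)\}\sim_\sigma|p|$ and $\{Y_nC_n(p)\}\sim_\lambda\psi_{|p|}$.
\end{Lemma}

\begin{proof}
The $(i,j)$ entry depends only on $i+j$, which gives the symmetry. Let $\theta$ run over the $N$ points with $\theta_r\in(2\pi/n_r)\mathbb Z$ modulo $2\pi$. The vectors $u_\theta=N^{-1/2}(e^{-\iota\langle j,\theta\rangle})_j$ are orthonormal, $C_n(p)u_\theta=p(\theta)u_\theta$, and $Y_nu_\theta$ is a unimodular multiple of $u_{-\theta}$. So the singular values are the numbers $|p(\theta)|=|p(-\theta)|$.

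If $\theta\ne-\theta$, then $Y_nC_n(p)$ acts on the span of $u_\theta,u_{-\theta}$ as a Hermitian matrix with zero diagonal, and its two eigenvalues there are $\pm|p(\theta)|$. Each of the at most $2^d$ other points contributes one of $\pm|p(\theta)|$. The distribution relations are now the convergence of Riemann sums.
\end{proof}

\begin{Lemma}\label{lem:schur}
Let $B=X+Z$ have size $N$, with $X$ Hermitian.
\begin{itemize}
\item[(i)] For every $1$-Lipschitz $F:\mathbb C\to\mathbb C$,
\[
\Big|\frac1N\sum_jF(\lambda_j(B))-\frac1N\sum_jF(\lambda_j(X))\Big|\le\frac{3\|Z\|_2}{\sqrt N}.
\]
\item[(ii)] If $Z=D+G$ with $\|G\|\le\delta$, $\delta>0$, then at most $9\|D\|_2^2/\delta^2$ eigenvalues of $B$ are at distance at least $4\delta$ from the spectrum of $X$.
\end{itemize}
\end{Lemma}

\begin{proof}
Choose any $k$ eigenvalues $\lambda_1,\dots,\lambda_k$ of $B$, counted with algebraic multiplicity, and put them first in a Schur form. This gives $Q=[q_1,\dots,q_k]$ with orthonormal columns and
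\[
BQ=Q(\Lambda+U),\qquad \Lambda=\operatorname{diag}(\lambda_j),\quad U\text{ strictly upper triangular}.
\]
Let $M=Q^*ZQ$. Since $\Lambda+U-M=Q^*XQ$ is Hermitian, $U_{ij}=M_{ij}-\overline{M_{ji}}$ for $i<j$. Hence $\|U\|_2\le\sqrt2\,\|ZQ\|_2$, and
\[
\|XQ-Q\Lambda\|_2=\|QU-ZQ\|_2\le3\|ZQ\|_2 .
\]
Expanding $q_j$ in eigenvectors of $X$, we find
\[
|F(\lambda_j)-q_j^*F(X)q_j|\le\|(F(X)-F(\lambda_j)I)q_j\|\le\|(X-\lambda_jI)q_j\|.
\]
Summing over $j$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:key}
\Big|\sum_{j=1}^kF(\lambda_j)-\tr Q^*F(X)Q\Big|\le3\sqrt k\,\|ZQ\|_2 .
\end{equation}
For (i) take $k=N$. For (ii) take the $k$ eigenvalues in question and let $F$ be the distance to the spectrum of $X$. Then $F(X)=0$, so \eqref{eq:key} gives $4\delta k\le3\sqrt k\,(\|D\|_2+\delta\sqrt k)$, that is, $\delta\sqrt k\le3\|D\|_2$.
\end{proof}

\section{Reflective and anti-reflective boundary conditions}\label{sec:BC}

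For $d=1$ we consider four extensions. The zero BCs add only zeros, and the other three are
\[
\begin{array}{llll}
\text{periodic:}& x_{1-j}=x_{n+1-j},& x_{n+j}=x_j,&1\le j\le n,\\
\text{reflective (R):}& x_{1-j}=x_j,& x_{n+j}=x_{n+1-j},&1\le j\le n,\\
\text{anti-reflective (AR):}& x_{1-j}=2x_1-x_{1+j},& x_{n+j}=2x_n-x_{n-j},&1\le j\le n-1.
\end{array}
\]
All further entries are zero. For $d\ge2$ we put $E_n=E_{n_1}\otimes\dots\otimes E_{n_d}$. For a polynomial $g$ this gives
\begin{equation}\label{eq:tensor}
A_n^{BC}(g)=\sum_k\hat g_k\,A_{n_1}^{BC}(e^{\iota k_1\theta})\otimes\dots\otimes A_{n_d}^{BC}(e^{\iota k_d\theta}).
\end{equation}
The zero BCs give the Toeplitz matrix $T_n(g)$. If $g$ has degree less than $n$, the periodic BCs give $C_n(g)$, and the last two give the matrices of \cite[Section~3]{FFS}.

\begin{Lemma}\label{lem:norms}
\begin{itemize}
\item[(i)] For all four BCs, $\|A_n^{BC}(g)\|_1\le11^{d/2}N\|g\|_{L^2}$ and $\|A_n^{BC}(g)\|_\row\le3^d\|g\|_\Wi$.
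\item[(ii)] For the first three BCs, $\|A_n^{BC}(g)\|_2\le3^{d/2}\sqrt N\|g\|_{L^2}$ and $\|A_n^{BC}(g)\|\le3^{d/2}\|g\|_{L^\infty}$. The second bound holds for $A_n^{AR}(g)$ after subtracting a matrix of rank at most $2\beta_n$.
\item[(iii)] Let $p$ be a fixed polynomial and let $D_n$ be the difference of its matrices for two of the BCs. Then $D_n$ has $O(\beta_n)$ nonzero rows and $\|D_n\|_\row=O(1)$. Consequently $\rank D_n$, $\|D_n\|_1$ and $\|D_n\|_2^2$ are $O(\beta_n)$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $d=1$, each row of $E_n$ has absolute sum at most $3$, and $\|E_n\|_2^2\le n+2\cdot5n=11n$. Also $\|E_nx\|^2\le3\|x\|^2$ for the first three BCs, and for AR if $x_1=x_n=0$. These bounds multiply under tensor products, so (i) and (ii) follow from \eqref{eq:LE}, \eqref{eq:L} and (M1). In the AR case we subtract the columns of the boundary pixels, of which there are at most $2\beta_n$.

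If $p$ has degree at most $m$, the rows $i$ with $m<i_r\le n_r-m$ for all $r$ do not depend on the BCs. At most $2m\beta_n$ rows remain, and (i) bounds their absolute sums.
\end{proof}

The next lemma is the reason why we need no bound on the Frobenius or spectral norm of the anti-reflective correction. We write $n-1=(n_1-1,\dots,n_d-1)$.

\begin{Lemma}\label{lem:diff}
If $g$ has degree less than $n$, the eigenvalues of $Y_nA_n^{AR}(g)$ consist of those of $(-1)^dY_{n-1}A_{n-1}^{R}(g)$, with their multiplicities, and at most $\beta_n$ others.
\end{Lemma}

\begin{proof}
Let $d=1$ and define $\Delta:\mathbb C^n\to\mathbb C^{n-1}$ by $(\Delta x)_i=x_{i+1}-x_i$. Extend $x$ by anti-reflection and put $y_i=x_{i+1}-x_i$ for $2-n\le i\le2n-2$. Then
\[
y_{1-j}=y_j,\qquad y_{(n-1)+j}=y_{n-j},\qquad 1\le j\le n-1,
\]
so $y$ is the reflective extension of $\Delta x$. Differences commute with convolution, and therefore
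\[
\Delta A_n^{AR}(g)=A_{n-1}^R(g)\Delta,\qquad \Delta Y_n=-Y_{n-1}\Delta .
\]
For general $d$, let $\Delta$ be the tensor product of these maps. By \eqref{eq:tensor},
\[
\Delta\,Y_nA_n^{AR}(g)=(-1)^dY_{n-1}A_{n-1}^R(g)\,\Delta .
\]
Thus $\ker\Delta$ is invariant under $Y_nA_n^{AR}(g)$. Since $\Delta$ is onto, the map induced on the quotient is similar to $(-1)^dY_{n-1}A_{n-1}^R(g)$. Finally, $\dim\ker\Delta=N-\prod_r(n_r-1)\le\beta_n$.
\end{proof}

The last lemma is the algebraic part of the theorem. It is quoted in \cite{FFS} from \cite{AR1,AR2} and plays no role in the other items; we prove it for completeness. For $d=1$, up to normalization, the DCT has columns $(\cos\frac{(j-1/2)s\pi}{n})_j$, $0\le s<n$. The anti-reflective transform has columns $\ell=(n-j)_j$, $Y_n\ell$, and $(\sin\frac{(j-1)s\pi}{n-1})_j$, $1\le s\le n-2$. For $d\ge2$ one takes tensor products.

\begin{Lemma}\label{lem:alg}
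Let $A=A_n^{BC}(g)$, where $BC\in\{R,AR\}$, $g$ has degree at most $m$, and $2m+1\le\min_rn_r$. If $A$ is symmetric, or is diagonalized by one of the two transforms, then the PSF is symmetric.
\end{Lemma}

\begin{proof}
The row of the pixel $(m+1,\dots,m+1)$ lists the PSF, so $A$ determines $g$.

Suppose that a transform diagonalizes $A$, and let $J$ be the flip in the first direction only. Write a column of the transform as $v\otimes u$. If $v$ is a sine or cosine vector, $J$ multiplies the column by $\pm1$. Otherwise $J$ exchanges $\ell\otimes u$ and $Y_{n_1}\ell\otimes u$. These two columns have the same eigenvalue, because their sum is constant in the first direction and $A$ preserves this property. Hence $JAJ=A$. But $JAJ$ is the matrix of $g(-\theta_1,\theta_2,\dots,\theta_d)$, so $g$ is even in $\theta_1$. The other variables are treated alike.

Next let $d=1$, and suppose that $A_n^{BC}(a)^T=A_n^{BC}(b)$ with $a,b$ of degree at most $m$. We claim that $a$ is even.
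\begin{itemize}
\item For R, row and column $m+1$ are unaffected by the boundary, so $\hat b_t=\hat a_{-t}$ for all $t$. For $1\le t\le m$, the entries $(t,1)$ and $(1,t)$ give $\hat a_{t-1}+\hat a_t=\hat b_{1-t}+\hat b_t$. Hence $\hat a_t=\hat b_t=\hat a_{-t}$.
\item For AR, suppose that the larger of the two degrees is $t\ge1$. The entries $(t+1,1)$ and $(1,t+1)$ give $\hat a_t=\hat b_{-t}-\hat b_t$, and the opposite corner gives $\hat a_{-t}=\hat b_t-\hat b_{-t}$. The same relations hold with $a$ and $b$ exchanged. So $\hat a_{-t}=-\hat a_t$, $\hat b_{-t}=-\hat b_t$ and $\hat a_t=-2\hat b_t=4\hat a_t$. All four coefficients vanish, a contradiction. Thus $a$ is constant.
\end{itemize}
For general $d$, let $\mathcal U_r$ be the space of the matrices $A_{n_r}^{BC}(a)$ with $a$ of degree at most $m$. If $A=A^T$, then by \eqref{eq:tensor} $A$ lies in $(\bigotimes_r\mathcal U_r)\cap(\bigotimes_r\mathcal U_r^T)=\bigotimes_r(\mathcal U_r\cap\mathcal U_r^T)$. By the claim, $g$ is even in each variable.
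\end{proof}

\section{Main results: the original matrix-sequences}\label{sec:main}

Let $f$ be the generating function of the PSF, and let $f_n$ be that of the PSF used at size $n$. Our standing assumption is
\begin{equation}\label{eq:H}
f_n\to f\ \text{ in }L^2,\qquad\text{and $f_n$ has degree less than $n$ if $BC=AR$.}
\end{equation}
The degree condition says only that the PSF does not reach beyond the anti-reflected samples. The usual choices are all covered.
\begin{itemize}
\item We may take $f_n=f$ for a finitely supported PSF. For reflective BCs we may take $f_n=f$ for any PSF, which for $d=1$ gives the complete Hankel corrections generated by $f$.
\item We may take the Fourier partial sums of degree less than $n$. They converge in the Wiener norm, hence uniformly, when $f$ is in the Wiener class.
\item We may take the Fej\'er means of degree less than $n$. They are bounded by $\|f\|_{L^\infty}$ and converge uniformly for every continuous periodic $f$.
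\end{itemize}
With the notation of \cite{FFS}, put
\begin{gather*}
A_n^{BC}=A_n^{BC}(f_n),\qquad W_n^{BC}=A_n^{BC}-T_n(f),\\
A_n=Y_nA_n^{BC},\qquad X_n=Y_nT_n(f),\qquad Z_n=Y_nW_n^{BC}.
\end{gather*}

\begin{Theorem}\label{th:main}
Let $d\ge1$ and $BC\in\{R,AR\}$, assume \eqref{eq:H}, and fix $\epsilon>0$.
\begin{itemize}
\item[a)] Let $f_n=f$ be a nonsymmetric PSF of degree at most $m$, with $2m+1\le\min_rn_r$. Then $A_n^{BC}$ is real and nonsymmetric, and neither the DCT nor the anti-reflective transform diagonalizes it.
\item[b)] Let $f$ be continuous and periodic, and let $f_n\to f$ uniformly. If $BC=AR$, assume that the convergence holds in the Wiener norm. Then $W_n^{BC}$ has $O(\beta_n)$ eigenvalues of modulus at least $\epsilon$.
\item[c)] Let $f$ be continuous and periodic, and let $f_n\to f$ uniformly. Then $W_n^{BC}$ has $O(\beta_n)$ singular values that are at least $\epsilon$.
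\item[d)] Zero is a weak cluster for the eigenvalues of $\{W_n^{BC}\}$.
\item[e)] Zero is a weak cluster for the singular values of $\{W_n^{BC}\}$.
\item[f)] We have $\{A_n\}\sim_\lambda\psi_{|f|}$ and $\{A_n\}\sim_\sigma|f|$. Moreover $X_n$ is real symmetric, $\{X_n\}\sim_\lambda\psi_{|f|}$, and $\|Z_n\|_1=o(N)$. The norms $\|X_n\|$ and $\|Z_n\|$ are bounded if $BC=R$ and $f,f_n$ are uniformly bounded, or if $f_n=f$ is a polynomial.
\item[g)] Let $f$ be continuous and periodic, and let $f_n\to f$ uniformly. Then all but $O(\beta_n)$ eigenvalues of $A_n$ lie within $\epsilon$ of the range of $\psi_{|f|}$, and all but $O(\beta_n)$ singular values lie within $\epsilon$ of the range of $|f|$. If $f_n=f$ is a polynomial, then also $\|Z_n\|_1=O(\beta_n)$.
\end{itemize}
For $d=1$ we have $\beta_n=1$, so the clusters in Items b), c) and g) are strong.
\end{Theorem}

\begin{proof}
Item a) is Lemma~\ref{lem:alg}. For the other items, fix a polynomial $p$ and write, for large $n$,
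\begin{align}
W_n^{BC}&=D_n+G_n,\qquad G_n=A_n^{BC}(f_n-p)+T_n(p-f),\label{eq:s1}\\
A_n^{BC}&=C_n(p)+D_n'+A_n^{BC}(f_n-p).\label{eq:s2}
\end{align}
Here $D_n=A_n^{BC}(p)-T_n(p)$ and $D'_n=A_n^{BC}(p)-C_n(p)$ satisfy Lemma~\ref{lem:norms}(iii). Multiplication by $Y_n$ changes neither the norms nor the singular values.

\medskip
\emph{Items b) and c).} Given $\delta>0$, choose $p$ with $3^{d/2}\|f-p\|_{L^\infty}<\delta$. By Lemma~\ref{lem:norms}(ii), for large $n$ we have $\|G_n\|\le2\delta$, in the AR case after subtracting a matrix of rank at most $2\beta_n$. Item c) follows from \eqref{eq:s1} and (M3) with $B=0$. Item b) for $BC=R$ follows from \eqref{eq:s1} and Lemma~\ref{lem:schur}(ii) with $X=0$.

For $BC=AR$ we use the maximum norm on $\mathbb C^N$. By Lemma~\ref{lem:norms}(i), we can choose $p$ so that $\|G_n\|_\row\le\delta=\epsilon/8$ for large $n$. Let $V$ be the invariant subspace of $W_n^{AR}$ belonging to the $k$ eigenvalues of modulus at least $\epsilon$, and let $\Omega$ be its unit ball. The set $D_n\Omega$ lies in a product of $\rho=O(\beta_n)$ discs of bounded radius. So it is covered by $c^\rho$ balls of radius $\delta$, with $c$ independent of $n$. Then $W_n^{AR}\Omega$ is covered by $c^\rho$ balls of radius $2\delta$, and hence by $c^\rho$ translates of $4\delta\Omega$ inside $V$. Comparing volumes in $V$ gives $(8\delta)^{2k}\le c^\rho(4\delta)^{2k}$. Thus $k=O(\beta_n)$.

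\medskip
\emph{Items d) and e).} Let $\eta=\|f-p\|_{L^2}$, which can be made arbitrarily small. By \eqref{eq:s1} and Lemma~\ref{lem:norms}, $\limsup\|W_n^{BC}\|_1/N\le2\cdot11^{d/2}\eta$. Therefore $\|Z_n\|_1=\|W_n^{BC}\|_1=o(N)$. By (M2), at most $\|W_n^{BC}\|_1/\epsilon$ eigenvalues or singular values have modulus at least $\epsilon$.

\medskip
\emph{Item f).} By \eqref{eq:s2} and Lemma~\ref{lem:norms},
\[
\limsup\frac{\|A_n-Y_nC_n(p)\|_1}{N}\le11^{d/2}\eta,\qquad
\limsup\frac{\|A_n-Y_nC_n(p)\|_2}{\sqrt N}\le3^{d/2}\eta,
\]
the first for both BCs and the second for $BC=R$. Let $F$ be a $1$-Lipschitz test function. We compare its averages for $A_n$ and for $Y_nC_n(p)$, using (M2) for the singular values and Lemma~\ref{lem:schur}(i) for the eigenvalues. In the limit they differ by at most a constant times $\eta$, the constant depending only on $d$. Lemma~\ref{lem:circ} gives the limits for $Y_nC_n(p)$, and these change by at most $\eta$ when $p$ is replaced by $f$. Letting $\eta\to0$ proves $\{A_n\}\sim_\sigma|f|$ for both BCs and $\{A_n\}\sim_\lambda\psi_{|f|}$ for $BC=R$.

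The eigenvalue relation for $BC=AR$ follows by Lemma~\ref{lem:diff} from the reflective one at size $n-1$. Indeed $\beta_n=o(N)$, and the limit is invariant under a change of sign.

The argument for R also applies to zero BCs with $f_n=f$, and gives $\{X_n\}\sim_\lambda\psi_{|f|}$. The matrix $X_n$ is symmetric because its entries depend only on $i+j$. The bounds on the spectral norms follow from Lemma~\ref{lem:norms}(ii), except that on $Z_n$ for AR and polynomial $f$. In that case each factor in \eqref{eq:tensor} has bounded norm, by Lemma~\ref{lem:norms}(iii) with $d=1$.

\medskip
\emph{Item g).} Choose $p$ with $3^{d/2}\|f-p\|_{L^\infty}<\delta=\epsilon/5$. Let $BC=R$, multiply \eqref{eq:s2} by $Y_n$, and apply Lemma~\ref{lem:schur}(ii) with $X=Y_nC_n(p)$. All but $O(\beta_n)$ eigenvalues of $A_n$ lie within $4\delta$ of the range of $\psi_{|p|}$, hence within $\epsilon$ of the range of $\psi_{|f|}$. This set is symmetric about zero, so Lemma~\ref{lem:diff} gives the same conclusion for $BC=AR$.

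For both BCs and large $n$, $A_n^{BC}-C_n(p)$ is the sum of a matrix of rank $\rho=O(\beta_n)$ and a matrix of spectral norm at most $\delta$. Applying (M3) in both directions, we get
\[
\min|f|-2\delta\le\sigma_j(A_n)\le\max|f|+2\delta,\qquad\rho<j\le N-\rho.
\]
The range of $|f|$ is the interval $[\min|f|,\max|f|]$, so the singular value assertion follows. The last assertion is Lemma~\ref{lem:norms}(iii).
\end{proof}

\begin{Remark}
The degree condition in \eqref{eq:H} enters Items b)--g) only through Lemma~\ref{lem:diff}. It is therefore needed only for the eigenvalues of $A_n$ in the anti-reflective case.
\end{Remark}

\section{Counterexamples}\label{sec:ex}

The following examples account for the restrictions that Theorem~\ref{th:main} adds to \cite[Theorem~4]{FFS}. We write $h_k=\hat f_k$, and $f_n$ is always the Fourier partial sum of degree less than $n$, so that $T_n(f_n)=T_n(f)$. In the last three examples $d=1$. We use two classical facts \cite[Chapter~V]{Zy}: the partial sums of $\sum\sin(k\theta)/k$ are uniformly bounded, and $\sum a_k\sin k\theta$ converges uniformly if $a_k$ decreases and $ka_k\to0$.

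\begin{Example}[No strong cluster for $d\ge2$]
For $f=e^{\iota\theta_1}$ we have
\[
W_n^R=e_1e_1^T\otimes I,\qquad W_n^{AR}=e_1(2e_1-e_2)^T\otimes I,
\]
where $I$ has size $N/n_1$. Each matrix has $N/n_1$ eigenvalues and $N/n_1$ singular values that are at least $1$. This number is unbounded, and it equals $\beta_n/d$ when all $n_r$ are equal. So the order $\beta_n$ in Items b) and c) is sharp.
\end{Example}

\begin{Example}[The norm bounds fail in the Wiener class]
Let $f=\sum_{r\ge1}2^{-r}e^{\iota4^r\theta}$. This PSF is nonnegative with sum one, and $\sum_kkh_k^2=\infty$. For R,
\[
\|Z_n\|_1^2\ge\|W_n^R\|_2^2=\sum_{k<n}kh_k^2\to\infty,
\]
and taking $f_n=f$ only increases the Frobenius norm. For AR, the first column of $W_n^{AR}$ has entries $2\sum_{k=i}^{n-1}h_k$. Hence $\|Z_n\|_1^2\ge\|Z_n\|^2\ge4\sum_{k<n}kh_k^2\to\infty$.
\end{Example}

\begin{Example}[Uniform convergence is not enough in Item b) for AR]
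Let $m_r=2^{2^r}$, $r\ge1$. For $k\ge2$ put $h_k=1/(k\log k)$, except that $h_k=0$ on the gaps $m_r<k\le3m_r$. Put $h_0=1$, $h_1=0$ and $h_{-k}=-h_k$ for $k\ge1$. The deleted coefficients have sum at most $\sum_r2/\log m_r<\infty$. So $f$ is continuous and $f_n\to f$ uniformly, while $\sum_{k\ge1}h_k=\infty$.

Take $m=m_r$ and $n=3m$. Then $f_n$ has degree $m$, and $W_n^{AR}$ is block diagonal. Its leading block is $V_2$, where
\[
(V_tx)_i=\sum_{l=1}^mh_{i+l-1}(tx_1-x_{l+1}),\qquad1\le i\le m+1.
\]
Let $H=[h_{i+j-1}]$ and $H'=[h_{i+j}]$, both of size $m$. The first column of $V_0$ is zero, so $\det(I-\mu V_0)=\det(I+\mu H')$. The matrix $V_1$ annihilates the constants, and summation by parts gives $\Delta V_1=H\Delta$, so $\det(I-\mu V_1)=\det(I-\mu H)$. Since $t$ occurs in one column only, the determinant is affine in $t$. Therefore
\[
\det(I-\mu V_2)=2\det(I-\mu H)-\det(I+\mu H').
\]
(Rank-one identities of this kind for Hankel operators appear in \cite{FSp}.)

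As $r\to\infty$, we have $\tau=\tr H+\tr H'=\sum_{k=1}^mh_k\to\infty$, whereas $\|H\|_2^2$ and $\|H'\|_2^2$ are at most $\sum_{k\ge2}1/(k\log^2k)<\infty$. Expanding the logarithms of the determinants, we obtain
\[
\frac{\det(I+\zeta H'/\tau)}{\det(I-\zeta H/\tau)}\to e^\zeta\qquad\text{locally uniformly in }\zeta\in\mathbb C.
\]
By Hurwitz's theorem, the quotient takes the value $2$ near each point $\log2+2\pi\iota s$, $s\in\mathbb Z$, once $r$ is large. So for each $s$ the matrix $W_n^{AR}$ has an eigenvalue asymptotic to $\tau/(\log2+2\pi\iota s)$. The number of eigenvalues outside any fixed disc is unbounded.
\end{Example}

\begin{Example}[Plain truncation is not enough for continuous $f$]
We use Fej\'er's construction. Choose $L_r$ with $\sum_{k\le L_r}1/k\ge2r^3$. Choose $\nu_r>3rL_r$ so that the intervals $[\nu_r-L_r,\nu_r+L_r]$ are disjoint and increasing. The function
\[
f(\theta)=1+\sum_{r\ge1}\frac{2\sin\nu_r\theta}{r^2}\sum_{k=1}^{L_r}\frac{\sin k\theta}{k}
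\]
is even and continuous. For $n=\nu_r$ we have, uniformly in $r$ and $\theta$,
\[
f_n(\theta)=\frac1{r^2}\sum_{k=1}^{L_r}\frac{\cos(n-k)\theta}{k}+O(1).
\]
Hence $|f_n(\theta)|\ge r-O(1)$ at $\theta=s\pi/n$ and at $\theta=s\pi/(n-1)$, for $1\le s\le r$.

The cosine vectors (for R) or sine vectors (for AR) with these frequencies are orthogonal eigenvectors of $A_n^{BC}$, with eigenvalues $f_n(\theta)$. They are also eigenvectors of $Y_n$. So $A_n$ has $r$ eigenvalues and $r$ singular values of modulus at least $r-O(1)$. Since $\|T_n(f)\|$ is bounded, $W_n^{BC}$ has $r$ such singular values, and $W_n^R$, being symmetric, has $r$ such eigenvalues.

Thus uniform convergence cannot be dropped from Items b), c) and g), nor uniform boundedness of $f_n$ from the last assertion of Item f). Adding $\iota\sin\theta$ to $f$ makes the PSF nonsymmetric and moves the singular values only by $O(1)$.
\end{Example}

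\section{Conclusions}\label{sec:end}

The distribution and clustering results of \cite{FFS}, corrected as in Theorem~\ref{th:main}, follow from a comparison with a circulant, the Schur form inequality \eqref{eq:key}, and one identity for first differences. The following questions are not addressed here:
\begin{itemize}
\item the eigenvalue distribution when $f$ is only integrable;
\item a description of the continuous $f$ outside the Wiener class for which Item b) holds with anti-reflective BCs;
\item the preconditioned and block versions proposed in \cite{FFS}.
\end{itemize}

\end{document}
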